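\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ini}{\mathrm{ini}}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the LMI Formulation of Robust Tracking\\
from Input-output Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Xu, Turan, Guo
and Ferrari-Trecate that expresses worst-case quadratic tracking as an
optimization problem with a linear matrix inequality (LMI) constraint. The
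setting is theirs: a linear system, noiseless and persistently exciting
historical data, a recent window at least as long as the lag with output noise
in an ellipsoid, and a cost that is strictly convex in the input. We read the LMI
as one scalar inequality between the cost and the noise bound, and we construct
its multiplier explicitly. The proof invokes neither the S-lemma nor the
Fundamental Lemma. The two problems have the same optimal value whenever a
feasible noise exists. If some feasible noise is interior to the ellipsoid, the
LMI problem also attains its minimum and has the same optimal inputs. An example
shows that attainment can fail without this condition, which the original
statement leaves tacit.
\end{abstract}

\noindent\textbf{Keywords:} data-driven control, worst-case tracking, linear
matrix inequalities, S-lemma.

\section{Introduction}\label{sec.Intro}

A single, sufficiently rich experiment describes all trajectories of a given
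length of a controllable linear system. This is the Fundamental Lemma
of~\citet{Willems2005}, and it has led to prediction and control methods that
work directly with measured data~\citep{Markovsky2008,Coulson2019}. When the
measurements are noisy, one is led to min-max versions of these
methods~\citep{Xu2021a,Huang2021}. The authors of~\citet{Xu2021a} treat exact
historical data together with quadratically bounded noise on the most recent
outputs. Their main result, Theorem~12, states that the worst-case tracking
problem is equivalent to minimizing a linear cost under a linear matrix
inequality (LMI).

That proof has three layers. It imports the Fundamental Lemma and the prediction
lemma of~\citet{Markovsky2008}. It then justifies an output formula by permuting
the rows of a data matrix, eliminating some by elementary operations, arguing by
contradiction about the form of those operations, and undoing them. Finally, it
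imports the S-lemma of~\citet{Yakubovich1971}. The extended
version~\citep{Xu2021b}, which contains the only other proof we know, supplies the
omitted steps and takes the same route. The S-lemma is itself a substantial
ingredient. The survey~\citet{Polik2007} proves it through the convexity of a
joint range, through a rank-one decomposition, and through a lemma of Yuan,
while~\citet{Hauser2013} uses a calculus of dual cones.

Our goal is to prove the same theorem, for the same LMI, with less work in each
layer. The proof has three features: (1) of the Fundamental Lemma it needs only
the trajectories that start from rest, and one convolution produces them; (2) the
row operations and the contradiction are replaced by the fact that matrices with
the same row space have the same kernel; (3) the multiplier is given by a
formula, which is verified by factoring a quadratic polynomial in one variable.
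Beyond elementary linear algebra and analysis, we use only the Cayley--Hamilton
theorem and the Schur complement. We also cover the case in which no noise is
strictly feasible. The original statement allows this case, but the S-lemma does
not apply to it.

The individual devices have earlier sources. Filtering data by the characteristic
polynomial appears in~\citet{Green1986}, and in the proofs of the Fundamental
Lemma in~\citet{vanWaarde2020} and~\citet{Berberich2022}; the work~\citet{Yu2021}
shows how to relax controllability. The matrices in the LMI, the splitting of the
vector $g$ in Lemma~\ref{lem.Param} and the Schur complement step are
from~\citet{Xu2021a}. Taking an extremal ratio as the multiplier is a classical
idea for pairs of Hermitian forms~\citep{Krein1966,Bognar1974}, which we adapt to
an ellipsoid in an affine space. Restriction to lines is also used
in~\citet{Hauser2013}. Our contribution is the short route to the theorem and the
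treatment of its degenerate case.

Section~\ref{sec.Prelim} proves the two facts that we need about the data, and
Section~\ref{sec.Problem} states the tracking problem. The theorem is proved in
Section~\ref{sec.Design} and illustrated in Section~\ref{sec.Example}.
Section~\ref{sec.Conclusion} concludes.

\medskip\noindent\textbf{Notation}:
We write $\col(\cdot)$ for vertical stacking and identify a finite sequence of
vectors with its stack. Inequalities between symmetric matrices refer to the
semidefinite order, and $\|x\|_P^2=x^\top Px$. The symbols $\I$, $\0$ and
$\otimes$ stand for identity matrices, zero matrices and the Kronecker product. A
\emph{quadratic function} is a polynomial of degree at most two.

\section{Preliminaries on Hankel Data Matrices}\label{sec.Prelim}

Let $\mathcal{G}$ be the observable system
\begin{equation*}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation*}
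with $x_k\in\R^n$, $u_k\in\R^m$ and $y_k\in\R^p$. Its \emph{lag} is the least $l$
for which $\col(C,CA,\dots,CA^{l-1})$ has rank $n$. The \emph{historical} data
are a noiseless trajectory $\{\bar u_k,\bar y_k\}_{k=0}^{T_d-1}$, indexed from
the start of the experiment, with unmeasured states $\bar x_k$. The Hankel matrix
$\mathcal{H}_d(\bar u)$ has the block $\bar u_{k+j}$ in position $(k,j)$, for
$0\le k<d$ and $0\le j\le T_d-d$. Fix positive integers $T_\ini$ and $T_e$, put
$L=T_\ini+T_e$, and define
\begin{equation*}
U=\col(U_p,U_f)=\mathcal{H}_L(\bar u),\qquad
Y=\col(Y_p,Y_f)=\mathcal{H}_L(\bar y),\qquad
H=\col(U_p,Y_p,U_f),
\end{equation*}
where $U_p$ and $Y_p$ have $T_\ini$ block rows. The following assumption holds
throughout.

\begin{assumption}\label{ass.Data}
The matrix $\mathcal{H}_{L+n}(\bar u)$ has full row rank (persistent excitation
of order $L+n$), and $T_\ini$ is at least the lag of $\mathcal{G}$.
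\end{assumption}

By linearity and time invariance, $(Ug,Yg)$ is a trajectory of $\mathcal{G}$ with
initial state $\sum_jg_j\bar x_j$, for every vector $g$. The next lemma is
known~\citep{Markovsky2008,Yu2021}, and we include a direct proof.

\begin{lemma}\label{lem.Data}
\emph{(a)} If $Hg=\0$, then $Y_fg=\0$.
\emph{(b)} The matrix $U$ has full row rank, and $Hg=\col(\0,\0,u)$ is solvable
for every $u\in\R^{mT_e}$.
\end{lemma}

\begin{proof}
(a) The trajectory $(Ug,Yg)$ has zero input and its first $T_\ini$ outputs
vanish. As $T_\ini$ is at least the lag, its initial state is zero, and so is its
whole output.

(b) Let $\sum_{i=0}^nc_is^i$, with $c_n=1$, be the characteristic polynomial of
$A$. Given any input $v=\col(v_0,\dots,v_{L-1})$, set $z_0=\dots=z_{n-1}=\0$ and
solve $\sum_ic_iz_{k+i}=v_k$ recursively for $z_n,\dots,z_{L+n-1}$. Choose $h$
with $\mathcal{H}_{L+n}(\bar u)h=z$. The states $\xi_i=\sum_jh_j\bar x_{i+j}$
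obey $\xi_{i+1}=A\xi_i+Bz_i=A\xi_i$ for $i<n$. Hence the convolution
$g_l=\sum_{i+j=l}c_ih_j$, $0\le l\le T_d-L$, satisfies
\begin{equation*}
(Ug)_k=\sum_ic_iz_{k+i}=v_k,\qquad
\sum_lg_l\bar x_l=\sum_ic_iA^i\xi_0=\0,
\end{equation*}
by the Cayley--Hamilton theorem. Thus $U$ is onto. For $v=\col(\0,u)$, the
trajectory is at rest during its first $T_\ini$ steps, so $Y_pg=\0$.
\end{proof}

\section{Problem Formulation}\label{sec.Problem}

The \emph{recent} data $(u_\ini,y_\ini)$ are the $T_\ini$ samples that precede
the control horizon, and $y_\ini$ contains an unknown additive noise $w$. The
noise, the future input $u\in\R^{mT_e}$ and the future output $y\in\R^{pT_e}$ are
subject to
\begin{gather}
Hg=\col(u_\ini,\;y_\ini-w,\;u),\qquad y=Y_fg,\label{eq.Model}\\
\phi(w)\triangleq
\begin{bmatrix}1\\ w\end{bmatrix}^\top\Phi\begin{bmatrix}1\\ w\end{bmatrix}\ge0,
\qquad
\Phi=\begin{bmatrix}\Phi_{11}&\Phi_{12}\\ \Phi_{12}^\top&\Phi_{22}\end{bmatrix},
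\quad\Phi_{22}=\Phi_{22}^\top<0.\label{eq.Noise}
\end{gather}
By Lemma~\ref{lem.Data}(b), $U_fg$ can be changed at will without changing $U_pg$
or $Y_pg$. So, whatever $u$ is, \eqref{eq.Model} is solvable exactly when $w$
lies in the affine space
\begin{equation*}
\W=\{\,y_\ini-Y_pg\;:\;U_pg=u_\ini\,\}.
\end{equation*}
By Lemma~\ref{lem.Data}(a), $y$ is a linear function of $Hg$, hence an affine
function of $(u,w)$. Given a reference $r$ and weights $Q,R\ge0$, the tracking
cost
\begin{equation*}
J(u,w)=\|y-r\|_{\bar Q}^2+\|u\|_{\bar R}^2,\qquad
\bar Q=\I\otimes Q,\quad\bar R=\I\otimes R,
\end{equation*}
is therefore a quadratic function on $\R^{mT_e}\times\W$. The set of
\emph{feasible} noises, $\F=\{w\in\W:\phi(w)\ge0\}$, is compact because
$\Phi_{22}<0$. We take it to be nonempty, as the following problem requires.

\medskip\noindent\textbf{Problem P1}~\citep{Xu2021a}: Minimize over $u$ the
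worst-case cost
\begin{equation*}
V(u)=\max_{w\in\F}J(u,w).
\end{equation*}

We say that \emph{strict feasibility} holds if $\phi(w)>0$ for some $w\in\W$.

\begin{remark}\label{rem.Meaning}
In~\citet{Xu2021a}, $\mathcal{G}$ is also controllable and the actual noise
satisfies~\eqref{eq.Noise}. The Fundamental Lemma~\citep{Willems2005} then says
that every trajectory of length $L$ has the form $(Ug,Yg)$. Consequently, $w\in\W$
means that $(u_\ini,y_\ini-w)$ is a trajectory, and $\F$ contains the actual
noise. This gives \textbf{P1} its physical meaning, but it is not used in
Section~\ref{sec.Design}.
\end{remark}

\section{Derivation of the LMI Formulation}\label{sec.Design}

The whole proof concerns the scalar inequality
\begin{equation}\label{eq.Key}
J(u,w)+\alpha\,\phi(w)\le\gamma\qquad\text{for all }w\in\W.
\end{equation}
In subsection~\ref{subsec.Param} we write $w$ and $y$ in coordinates. In
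subsection~\ref{subsec.Multiplier} we relate~\eqref{eq.Key} to the bound
$V(u)\le\gamma$. In subsection~\ref{subsec.Main} we observe that the LMI
is~\eqref{eq.Key} written in those coordinates.

\subsection{Parameterization of Noises and Outputs}\label{subsec.Param}

The rows of $U$ are independent, so they can be completed to a basis of the row
space of $H$ by some rows $Y_{p1}$ of $Y_p$. For any such choice, put
\begin{equation*}
\Lambda=\col(U_p,Y_{p1},U_f),\qquad
K=\Lambda^\top(\Lambda\Lambda^\top)^{-1}\col(\0,\0,\I).
\end{equation*}
Let the $n_w$ columns of $M$ be a basis of $\ker U_p$. As in~\citet{Xu2021a},
define
\begin{align*}
g_w^*&=U_p^\top(U_pU_p^\top)^{-1}u_\ini, & w_0&=y_\ini-Y_pg_w^*, & B_u&=Y_fK,\\
B_\ini&=Y_f(\I-KU_f), & y_0&=B_\ini g_w^*, & B_w&=B_\ini M.
\end{align*}
Here $w_0$ and $y_0$ are constant offsets; the subscript is not a time index.

\begin{lemma}\label{lem.Param}
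As $g_w$ ranges over $\R^{n_w}$, the noise $w=w_0-Y_pMg_w$ ranges over $\W$. The
corresponding output in~\eqref{eq.Model} is $y=B_uu+B_wg_w+y_0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem.Data}(b) gives a matrix $G$ with $HG=\col(\0,\0,\I)$. Selecting
rows, we get $\Lambda G=\Lambda K$. Since $\ker\Lambda=\ker H$, it follows that
$HK=HG=\col(\0,\0,\I)$.

The vector $\hat g=g_w^*+Mg_w$ ranges over the solutions of $U_p\hat g=u_\ini$,
so $w=y_\ini-Y_p\hat g$ ranges over $\W$. By the formula for $HK$, the vector
$g=\hat g+K(u-U_f\hat g)$ solves~\eqref{eq.Model}, and
$y=Y_fg=B_uu+B_\ini\hat g$.
\end{proof}

\subsection{Construction of the Multiplier}\label{subsec.Multiplier}

\begin{lemma}\label{lem.Multiplier}
If~\eqref{eq.Key} holds for some $\alpha\ge0$, then $\gamma\ge V(u)$. Conversely,
such an $\alpha$ exists for every $\gamma>V(u)$ and, under strict feasibility,
also for $\gamma=V(u)$.
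\end{lemma}

\begin{proof}
The first claim holds because $\alpha\phi\ge0$ on $\F$. For the converse, let
$\gamma\ge V(u)$ and $f=\gamma-J(u,\cdot)$. Then $f\ge0$ on $\F$, and we need
$f\ge\alpha\phi$ on $\W$.

Under strict feasibility, take
\begin{equation}\label{eq.Alpha}
\alpha=\inf\left\{\frac{f(v)}{\phi(v)}\;:\;v\in\W,\ \phi(v)>0\right\}
\in[0,\infty).
\end{equation}
Clearly $f\ge\alpha\phi$ on $\F$. Now let $v,w\in\W$ satisfy $\phi(w)<0<\phi(v)$,
and put $\beta=f(v)/\phi(v)$. On the line $v+t(w-v)$, the function $\phi$ is a
strictly concave parabola, positive at $t=0$ and negative at $t=1$, so it has
roots $a<0<b<1$. On the same line, $f-\beta\phi$ vanishes at $t=0$, so it equals
$t\,\ell(t)$ with $\ell$ affine. At $t=a$ and $t=b$ it coincides with $f$, which
is nonnegative there. Hence $\ell(a)\le0\le\ell(b)$. Thus $\ell$ is nondecreasing
and
\begin{equation*}
f(w)-\beta\phi(w)=\ell(1)\ge\ell(b)\ge0.
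\end{equation*}
Varying $v$ so that $\beta\to\alpha$ gives $f(w)\ge\alpha\phi(w)$.

Without strict feasibility, let $\gamma>V(u)$ and $v\in\F$, so that $f(v)>0$. The
point $v$ maximizes $\phi$ on $\W$, with value zero. Hence $\phi(w)=-\rho^2$ on
$\W$, where $\rho=\|w-v\|_{-\Phi_{22}}$. As $f$ is quadratic, there is a constant
$\kappa\ge0$ with $f(w)\ge f(v)-2\kappa\rho-\kappa\rho^2$ on $\W$. For
$\alpha=\kappa+\kappa^2/f(v)$ we obtain
$f(w)-\alpha\phi(w)\ge(f(v)-\kappa\rho)^2/f(v)\ge0$.
\end{proof}

\subsection{Main Result}\label{subsec.Main}

Put $S=\bar R+B_u^\top\bar QB_u$ and $e=y_0-r$. The two remaining matrices
of~\citet{Xu2021a} are
\begin{align*}
A_w&=\begin{bmatrix}1&\0\\ w_0&-Y_pM\end{bmatrix}^\top\Phi
\begin{bmatrix}1&\0\\ w_0&-Y_pM\end{bmatrix},\\
Q_g^a(u,\gamma)&=\begin{bmatrix}
\gamma-2e^\top\bar QB_uu-e^\top\bar Qe&-(B_uu+e)^\top\bar QB_w\\
-B_w^\top\bar Q(B_uu+e)&-B_w^\top\bar QB_w
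\end{bmatrix}.
\end{align*}
Their LMI contains $S^{-1}$, so it presupposes $S>0$. This holds, for instance,
when $R>0$.

\begin{theorem}\label{thm.Main}
Let Assumption~\ref{ass.Data} hold, and let $\F\ne\emptyset$ and $S>0$. Then
\textbf{P1} is equivalent to the problem
\begin{gather}
\underset{u,\ \gamma,\ \alpha\ge0}{\mathrm{minimize}}\quad\gamma\label{eq.SDP}\\
\text{subject to}\quad
\begin{bmatrix}
S^{-1}&\begin{bmatrix}u&\0\end{bmatrix}\\[2pt]
\begin{bmatrix}u^\top\\ \0\end{bmatrix}&Q_g^a(u,\gamma)-\alpha A_w
\end{bmatrix}\ge0\label{eq.LMI}
\end{gather}
in the following sense.
\begin{enumerate}
\item[(i)] For every $u$,
$V(u)=\inf\{\gamma:\eqref{eq.LMI}\text{ holds for some }\alpha\ge0\}$.
Eliminating $\gamma$ and $\alpha$ thus gives exactly \textbf{P1}, and the two
problems have the same optimal value.
\item[(ii)] Under strict feasibility, this infimum is attained for every $u$.
Hence $(u,\gamma)$ is part of a minimizer of~\eqref{eq.SDP}--\eqref{eq.LMI} if
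and only if $u$ solves \textbf{P1} and $\gamma=V(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $S^{-1}>0$, the LMI~\eqref{eq.LMI} holds if and only if its Schur complement
\begin{equation*}
Z=Q_g^a(u,\gamma)-\alpha A_w-\begin{bmatrix}u^\top Su&\0\\ \0&\0\end{bmatrix}
\end{equation*}
is positive semidefinite. By scaling and continuity, it suffices to test this on
vectors with first entry~$1$. Expanding and using Lemma~\ref{lem.Param}, with
$w=w_0-Y_pMg_w$, we find
\begin{equation*}
\begin{bmatrix}1\\ g_w\end{bmatrix}^\top Z\begin{bmatrix}1\\ g_w\end{bmatrix}
=\gamma-\|u\|_{\bar R}^2-\|B_uu+B_wg_w+e\|_{\bar Q}^2-\alpha\phi(w)
=\gamma-J(u,w)-\alpha\phi(w).
\end{equation*}
As $w$ ranges over $\W$, \eqref{eq.LMI} is equivalent to~\eqref{eq.Key}. Both
claims now follow from Lemma~\ref{lem.Multiplier}.
\end{proof}

\begin{remark}\label{rem.Attain}
Problem \textbf{P1} has a solution $u^*$. Indeed, $V$ is lower semicontinuous, as
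a supremum of continuous functions, and $V(u)\ge J(u,w)\to\infty$ as
$\|u\|\to\infty$ for any fixed $w\in\F$, because $S>0$. Since $\F$ is compact,
the common optimal value $\gamma^*$ equals $J(u^*,w^*)$ for some feasible noise
$w^*$. This is the non-conservativeness asserted in~\citet[Remark~13]{Xu2021a}.
Under strict feasibility, part~(ii) then shows
that~\eqref{eq.SDP}--\eqref{eq.LMI} has a minimizer.
\end{remark}

\begin{remark}
The statement in~\citet{Xu2021a} does not mention strict feasibility, although
the S-lemma used in its proof requires it. Part~(i) shows that the equivalence of
values needs no such condition. The condition cannot be dropped from part~(ii),
as the next section shows.
\end{remark}

\section{Example}\label{sec.Example}

Take the scalar system $x_{k+1}=x_k+u_k$, $y_k=x_k$, with $T_\ini=T_e=1$ and any
historical data satisfying Assumption~\ref{ass.Data}. Let $Q=R=1$, $r=0$,
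$u_\ini=0$, $y_\ini=1$ and $\phi(w)=\delta^2-w^2$, where $\delta\ge0$. By
Remark~\ref{rem.Meaning}, $\W=\R$ and $y=1-w$. Hence $J(u,w)=u^2+(1-w)^2$, and
\textbf{P1} has the solution $u^*=0$ with value $\gamma^*=(1+\delta)^2$.

For $\delta>0$, formula~\eqref{eq.Alpha} at $(u^*,\gamma^*)$ gives
\begin{equation*}
\alpha=\inf_{|w|<\delta}\left(1+\frac{2}{\delta-w}\right)=1+\frac1\delta,
\qquad
\gamma^*-J(u^*,w)-\alpha\phi(w)=\frac{(w+\delta)^2}{\delta}.
\end{equation*}
The last expression is nonnegative and vanishes at the worst noise $w=-\delta$.

For $\delta=0$, strict feasibility fails. At $\gamma=\gamma^*=1$,
inequality~\eqref{eq.Key} reads $u^2-2w+(1-\alpha)w^2\le0$, which is false for
small negative $w$, whatever $u$ and $\alpha$ are. So the LMI problem has infimum
$1$, by Theorem~\ref{thm.Main}(i), but no minimizer.

\section{Conclusion}\label{sec.Conclusion}

We derived the LMI formulation of~\citet{Xu2021a} from one convolution, one
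equality of kernels and one quadratic polynomial on a line. Under the assumptions
of that work, the formulation always gives the exact worst-case optimal value,
and under strict feasibility it attains this value at exactly the optimal inputs.
The argument relies on exact historical data and on a single quadratic noise
bound; we make no claim beyond that setting.

\end{document}
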